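# A Short Proof of Gehner's Characterization Theorem for Constrained Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

Best uniform approximations under linear side conditions have been characterized in a unified way by Chalmers [3] and by Gehner [6]. Gehner's main result [6, Theorem 5] allows bounds and interpolation conditions on the approximating function and its derivatives. It assumes continuous data on a compact set, a target outside the approximating space, and a constraint qualification. A feasible approximation with $n$ parameters is then optimal exactly when the origin is a convex combination of at most $n+1$ vectors attached to the active constraints, with positive weight on an extremum of the error. Gehner derives this from a theorem of the alternative and the multiplier rules of [5]. The shortest route known to us adapts the textbook argument of [4, Chap. 3]. That argument uses Carathéodory's theorem, the compactness of a convex hull, a separation theorem, and a step-length estimate near and away from the active set. Other routes to criteria of this kind use a Helly-type theorem [2] or the subdifferential of a supremum [8, 9].

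This paper proves Gehner's theorem in full without invoking any of these results. The proof minimizes one quadratic expression, and the minimizer yields either the required convex combination or an explicit better approximation. It relies on two facts: a continuous function on a compact set has a minimum, and $m+1$ vectors in an $m$-dimensional space are dependent. Section 1 contains the minimization and Section 2 the characterization theorem; together they form the complete proof. Section 3 is a supplement, which obtains the nonlinear multiplier rule quoted in [6] by the same method when the constraints and their gradients are jointly continuous. Section 4 compares the proof with the earlier ones.

## 1. Introduction and Preliminaries

We record a linear inequality as a pair $(a,b)$, where $a$ is its normal and $b\ge 0$ is its slack at the point being tested. A displacement $y$ respects the inequality when $a\cdot y\le b$, and the inequality is active when $b=0$. All the inequalities, active or not, take part in the minimization.

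The devices used below have earlier sources. The quadratic expression is the one that produces search directions in the minimax algorithms of Pshenichnyi and of Pironneau and Polak; see [11]. Making one weight vanish is the elimination step from the usual proof of Carathéodory's theorem. Refilling the vacant position is the exchange used by Wolfe [12] and Bárány [1]. Our contribution is to combine them into a direct proof of the characterization.

**THEOREM 1.** *Let $C$ be a nonempty compact subset of $R^n\times[0,\infty)$, and let $W$ be any subset of $R^n$. Then one of the following holds.*

(A) *There are $\delta>0$ and a vector $y$ orthogonal to $W$ such that $a\cdot y\le b-\delta$ for all $(a,b)\in C$.*

(B) *There is a relation*

$$\sum_{i=1}^{s}\lambda_i a_i+\sum_{j=1}^{r}\mu_j w_j=0,\qquad s\ge 1,\quad s+r\le n+1, \tag{1}$$

*in which $\lambda_i>0$, $(a_i,0)\in C$, and the $w_j\in W$ are linearly independent.*

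*Proof.* Choose $w_1,\dots,w_r\in W$ forming a basis of the span of $W$. Let $\pi$ be the orthogonal projection onto $W^\perp$, which has dimension $d=n-r$. Consider all lists of $d+2$ pairs $(a_i,b_i)\in C$, repetitions allowed, with weights $\lambda_i\ge0$ of sum 1. By compactness, some weighted list minimizes

$$\tfrac12|p|^2+\beta,\qquad\text{where}\quad p=\sum\lambda_i\,\pi a_i,\quad \beta=\sum\lambda_i b_i .$$

We may assume that one of its weights is zero. Indeed, the $d+2$ vectors $(\pi a_i,1)$ are dependent, so $\sum\nu_i\pi a_i=0$ and $\sum\nu_i=0$ for some $\nu\ne0$. Choose the sign of $\nu$ so that $\sum\nu_ib_i\le0$. Some $\nu_i$ is negative, so we can move $\lambda$ in the direction $\nu$ until a weight vanishes. This leaves $p$ fixed and does not increase $\beta$.

Now put any $(a,b)\in C$ in the vacant position with weight $\theta\in[0,1]$, and multiply the other weights by $1-\theta$. The resulting value

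$$\tfrac12|p+\theta(\pi a-p)|^2+\beta+\theta(b-\beta)$$

is least at $\theta=0$, so its derivative there is nonnegative. Since $p\cdot\pi a=p\cdot a$, this says that

$$a\cdot(-p)\le b-(|p|^2+\beta)\qquad\text{for all }(a,b)\in C. \tag{2}$$

If $\delta=|p|^2+\beta$ is positive, then (A) holds with $y=-p$. Otherwise $p=0$ and $\beta=0$. The first equation places $\sum\lambda_ia_i$ in the span of $w_1,\dots,w_r$. The second gives $b_i=0$ whenever $\lambda_i>0$. At most $d+1=n+1-r$ weights are positive, so (B) holds. Q.E.D.

## 2. Linear Chebyshev Approximation

Let $T$ be a nonempty compact metric space, let $f,\phi_1,\dots,\phi_n$ be continuous real functions on $T$, and write $\phi=(\phi_1,\dots,\phi_n)$. The problem of [6, Section 2] is to minimize $\tau$ over $(\tau,x)\in R\times R^n$ subject to

$$\begin{aligned}
&\text{(i)} && -\tau\le \phi(t)\cdot x-f(t)\le\tau, && t\in T,\\
&\text{(ii)} && l_k(t)\le\phi^{(j_k)}(t)\cdot x\le u_k(t), && t\in T,\quad 1\le k\le K_0,\\
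&\text{(iii)} && \gamma_{1k}\le\phi^{(j_k)}(\bar t^k)\cdot x\le\gamma_{2k}, && K_0<k\le K_1,\\
&\text{(iv)} && \phi^{(j_k)}(\bar t^k)\cdot x=\gamma_k, && K_1<k\le K.
\end{aligned}\tag{3}$$

The points $\bar t^k\in T$ and the orders $j_k\ge0$ are prescribed. As the framework of [6] requires, the indicated derivatives exist and the functions in (ii) are continuous. Restricted-range, one-sided, monotone and interpolatory approximation are all of this form.

Write the inequalities (ii) and (iii) as $v\cdot x\le c$ for $(v,c)\in D$, multiplying the lower bounds by $-1$. The set $D$ is compact, being a finite union of points and continuous images of $T$. Given a feasible point $(\tau^*,x^*)$, put $e(t)=\phi(t)\cdot x^*-f(t)$ and

$$\begin{aligned}
X_\tau&=\{e(t)\phi(t)\mid t\in T,\ |e(t)|=\tau^*\},\\
V&=\{v\mid (v,c)\in D,\ v\cdot x^*=c\},\\
W&=\{\phi^{(j_k)}(\bar t^k)\mid K_1<k\le K\}.
\end{aligned}$$

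In the notation of [6], $V$ is the union of the sets $X_{l_k},X_{u_k},X_{1k},X_{2k}$, and $W\cup(-W)$ is the union of the sets $X_k$. For problem (3), which has $n+1$ variables, Gehner's two constraint qualifications read as follows.

*Constraint Qualification 1.* Some point $(\tilde\tau,\tilde x)$ satisfies (iv) and satisfies every inequality in (i)–(iii) strictly.

*Constraint Qualification 2.* For any selection of at most $n+1$ constraints from the equalities and the inequalities active at $(\tau^*,x^*)$, some direction in $R^{n+1}$ preserves the selected equalities and makes the selected inequalities strict.

Either one implies the following condition:

(Q) *For any $v_1,\dots,v_s\in V$ and $w_1,\dots,w_r\in W$ with $s+r\le n+1$, there is a $z\in R^n$ with all $v_i\cdot z<0$ and all $w_j\cdot z=0$.*

In the first case take $z=\tilde x-x^*$. In the second take the $x$-component of the given direction.

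**THEOREM 2** (Gehner [6, Theorem 5]). *Suppose that $f$ lies outside the span of $\phi_1,\dots,\phi_n$ and that $(\tau^*,x^*)$ is feasible for (3). Assume constraint qualification 1 or 2, or merely (Q). Then $(\tau^*,x^*)$ is optimal if and only if $0$ is a convex combination of at most $n+1$ points of $X_\tau\cup V\cup W\cup(-W)$ in which some point of $X_\tau$ has positive weight.*

*Proof.* The assumption on $f$ gives $\tau^*>0$. Suppose that $(\tau^*,x^*)$ is optimal. Apply Theorem 1 to $W$ and the compact set $C$ of all pairs

$$(\sigma\phi(t),\ \tau^*-\sigma e(t))\quad(t\in T,\ \sigma=\pm1),\qquad (v,\ c-v\cdot x^*)\quad((v,c)\in D).$$

Their second components are nonnegative by feasibility. Alternative (A) would make $(\tau^*-\delta,\ x^*+y)$ feasible, so a relation (1) holds.

In this relation each $a_i$ has slack zero. Hence it either belongs to $V$ or equals $e(t)\phi(t)/\tau^*$ for some $t$ with $|e(t)|=\tau^*$. If every $a_i$ belonged to $V$, the scalar product of (1) with the vector $z$ from (Q) would give $0<0$. So at least one $a_i$ is a positive multiple of a point of $X_\tau$. Absorb the factors $1/\tau^*$ into the $\lambda_i$, write $\mu_jw_j=|\mu_j|(\pm w_j)$, and divide by the sum of the coefficients. This is the required convex combination.

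Conversely, suppose that such a combination exists and that some feasible $(\tau,x)$ has $\tau<\tau^*$. Put $y=x-x^*$. Then $v\cdot y\le0$ for $v\in V$ and $w\cdot y=0$ for $w\in W$, while for the points of $X_\tau$,

$$e(t)\phi(t)\cdot y=e(t)\,[\phi(t)\cdot x-f(t)]-e(t)^2\le\tau^*(\tau-\tau^*)<0 .$$

The scalar product of the combination with $y$ again gives $0<0$. Q.E.D.

## 3. The General Optimization Problem

The other applications in [6] start from a nonlinear multiplier rule [6, Theorems 2 and 3], which is quoted from [5] and extends that of John [10]. It too follows from Theorem 1. Consider the problem of minimizing $F(x)$ over an open set $X^0\subset R^n$ subject to

$$G(x,t)\le0\quad(t\in S),\qquad H(x,u)=0\quad(u\in U). \tag{P}$$

Here $S$ is a compact metric space and $U$ is any set; several families of constraints are handled by taking disjoint unions. We assume that $F$ is differentiable, that $H$ is affine in $x$, and that $G$ and $\nabla_xG$ are continuous on $X^0\times S$.

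The continuity of $\nabla_xG$ in both variables is not spelled out in [6], but it cannot simply be omitted. For example, take $F(x)=-x$, $S=[0,1]$, and $G(x,t)=8tx^2/(x^2+t^2)-x-t$ with $G(0,0)=0$. Since $G(t,t)=2t$, the origin is a local minimum. Yet the objective and the only active constraint both have derivative $-1$ there.

**THEOREM 3.** *Under these assumptions, let $\bar x$ be a local minimum of (P). Then*

$$\lambda_0\nabla F(\bar x)+\sum_{i=1}^s\lambda_i\nabla_xG(\bar x,t_i)+\sum_{j=1}^r\mu_j\nabla_xH(\bar x,u_j)=0 \tag{4}$$

*for some $t_i\in S$ with $G(\bar x,t_i)=0$ and some $u_j\in U$, where $s+r\le n$ and $\lambda_0,\dots,\lambda_s$ are nonnegative and not all zero.*

*Proof.* Let $C$ consist of $(\nabla F(\bar x),0)$ and the pairs $(\nabla_xG(\bar x,t),-G(\bar x,t))$. Let $W$ consist of the vectors $\nabla_xH(\bar x,u)$. Under (A), the point $\bar x+\epsilon y$ satisfies the equalities, and as $\epsilon\downarrow0$,

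$$F(\bar x+\epsilon y)\le F(\bar x)-\epsilon\delta+o(\epsilon),\qquad G(\bar x+\epsilon y,t)\le(1-\epsilon)G(\bar x,t)-\epsilon\delta+o(\epsilon)$$

uniformly in $t$. This contradicts local minimality, so (1) holds. That relation already has the form (4), unless $s+r=n+1$ and every $a_i$ is a constraint gradient.

In that case the $n+1$ vectors $\nabla F(\bar x),a_2,\dots,a_s,w_1,\dots,w_r$ are dependent, while the $w_j$ are independent. Hence

$$\nu_0\nabla F(\bar x)+\sum_{i=1}^s\nu_ia_i\in\operatorname{span}\{w_1,\dots,w_r\}$$

for some $\nu\ne0$ with $\nu_0\ge0$ and $\nu_1=0$. Subtract $\theta$ times (1), where $\theta=\min_{i\ge1}\nu_i/\lambda_i$. The new coefficients $\nu_i-\theta\lambda_i$ are nonnegative and one of them is zero, so at most $n$ constraints remain. If they and $\nu_0$ all vanished, then $i=1$ would give $\theta=0$, and so $\nu=0$. Q.E.D.

Gehner's qualifications for (P) force $\lambda_0>0$, just as in Section 2. The second provides a vector $z$ with $\nabla_xG(\bar x,t_i)\cdot z<0$ and $\nabla_xH(\bar x,u_j)\cdot z=0$ for the constraints in (4). Under the first, $G$ is pseudoconvex in $x$ and some feasible $\tilde x$ satisfies all the inequalities strictly, so $z=\tilde x-\bar x$ has the same properties. The scalar product of (4) with $z$ then rules out $\lambda_0=0$.

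## 4. Conclusions

The classical proof of Theorem 2 begins by discarding the inactive constraints. It proves Carathéodory's theorem, deduces that the convex hull of the active normals is compact, and separates that hull from the origin modulo the equalities. This yields only a direction. A further compactness argument must then split the constraints into nearly active ones and the rest, in order to find a step length that suits both. Homogenizing the inequalities, as in linear semi-infinite programming [7], avoids the last stage but still relies on the convexity theorems.

The present proof keeps one linear dependence and one derivative of a quadratic from all of this. The vacant position in the list gives the bound $n+1$ and also allows every constraint to be tested. The slack term $\beta$ selects the active constraints when the minimum is zero. When the minimum is positive, the same term makes the full step admissible: by (2), the point $x^*-p$ satisfies all the side conditions and has error at most $\tau^*-|p|^2-\beta$.
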